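# A short proof of the convergence of cluster size distributions in spatial image clustering

Claude

*Autonomous unpublished manuscript*

**Abstract:** The region where a continuous random field on the unit square is positive splits into clusters when points closer than a fixed distance $\delta>0$ are linked. Assuming that the boundary of this region has zero area, Chen and Wang (2019) constructed a distribution function for the cluster size and showed that it is the weak limit of its counterparts on dyadic grids. We give a short, self-contained proof under the same assumptions. A fixed finite cover of the square labels the clusters and records their connectivity, which reduces the theorem to the convergence of finitely many real random variables. We also show that the boundary condition holds almost surely for every continuous Gaussian field with everywhere positive variance.

**Keywords and phrases:** Cluster size, excursion set, image resolution, weak convergence.

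## 1. Introduction

Patches of tree canopy or wet soil are often modeled as the regions where a random field exceeds a threshold, and their sizes are measured by counting pixels. One then needs to know that the measured size distribution approaches that of the field as the resolution increases.

Chen and Wang (2019), referred to as CW below, proved this for continuous fields on a square, with a fixed linking distance $\delta>0$ and an excursion set whose boundary has zero area. Their central result, Theorem 3.5 together with Theorems 3.3 and 3.4, constructs the limiting distribution function, identifies its continuity points and establishes weak convergence.

Their proof, the only one we know of, works with the number of clusters larger than a given size. The total count is shown to converge by a subsequence argument and a contradiction. Measurability is obtained from nested unions and intersections, and the exceptional sizes are controlled by Fatou's lemma. The distribution function is then extended from a dense set, and its right continuity and its jumps are examined separately.

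In this paper we work with the sizes themselves. We cover the square by finitely many small discs and record in a graph which discs contain linked points. The graph has finitely many edges, and every sufficiently fine grid detects all of them. The discs also label the clusters, so the sizes form a vector of fixed length that converges coordinate by coordinate. The distributional statements then become standard facts about real random variables.

The ingredients have precedents. The clusters are the $\delta$-connected components used by Steinwart (2015, Section 2.2). For finite sets they are single linkage clusters, whose stability and convergence are studied by Carlsson and Mémoli (2008). Small cells are a standard device for geometric graphs (Penrose (2003)), and graphs indexed by a cover by balls appear in Dłotko (2019). Counting each cluster once through a representative is customary in Palm theory; see Cheng and Ginos (2026) for lattice fields. From CW we keep the approximation of linked points by grid points, the view of pixel counts as Riemann sums, and the passage to expectations by bounded convergence.

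Section 2 fixes the notation. Section 3.1 treats the cluster counts, Section 3.2 the distribution function and its estimator, and Section 3.3 Gaussian fields. Section 4 comments on the assumptions, and Appendix A proves the one lemma that is needed.

## 2. Preliminaries

We use the setting of CW. Let $D=[0,1]^2$, let $\lambda$ be Lebesgue measure, and fix $\delta>0$. Throughout, $y$ is a random field on $D$, defined on $(\Omega,\mathscr F,P)$, with continuous paths and with $P(y(s)>0)>0$ for every $s\in D$. Its excursion set

$$A=A(\omega)=\{s\in D:y(s,\omega)>0\}$$

is open in $D$.

**Definition 2.1.** (Clusters). A *chain* in $S\subset D$ is a finite sequence of points of $S$ in which consecutive points are at distance less than $\delta$. Being joined by a chain in $S$ is an equivalence relation, whose classes are the *clusters* of $S$.

A cluster of $A$ that contains $s$ contains every point of $A$ at distance less than $\delta$ from $s$. It is therefore open in $D$ and has positive area.

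For $k\geqslant1$, the grid and its pixel measure are

$$G_k=\{j2^{-k}:j=1,\dots,2^k\}^2,\qquad \lambda_k(S)=4^{-k}\operatorname{card}(S\cap G_k).$$

**Definition 2.2.** (Grid clusters). The *grid clusters* at resolution $k$ are defined like the clusters of $A\cap G_k$, except that a chain may also step between horizontally or vertically adjacent grid points.

Once $2^{-k}<\delta$, the extra steps add nothing, and the grid clusters are just the clusters of $A\cap G_k$.

**Definition 2.3.** (Cluster counts). For $x\geqslant0$, let $N_x$ be the number of clusters $C$ of $A$ with $\lambda(C)>x$. Let $N_{x,k}$ be the number of grid clusters $C$ at resolution $k$ with $\lambda_k(C)>x$. Put

$$U_x=\{\omega:\text{no cluster of }A(\omega)\text{ has area exactly }x\}.$$

The regularity condition of CW is

$$\lambda(\partial A(\omega))=0\quad\text{for every }\omega\in\Omega. \tag{2.1}$$

We take the boundary relative to $D$. Taking it in $\mathbb R^2$ gives the same condition, because the sides of the square have zero area.

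## 3. Main results

### 3.1. Properties of the cluster counts

Fix nonrandom open discs $B_1,\dots,B_M$ of radius $\delta/2$ that cover $D$. Two points of the same disc are at distance less than $\delta$. Hence each disc meets at most one cluster of $A$, and at most one grid cluster at each resolution.

The *label* of a cluster or grid cluster is the smallest $i$ such that it meets $B_i$. Distinct clusters have distinct labels, and so do distinct grid clusters at a given resolution. Let $X_i$ be the area of the cluster of $A$ with label $i$, and let $X_{i,k}$ be the $\lambda_k$-measure of the grid cluster with label $i$. In both cases the value is $-1$ if the label is unused. None of these quantities is ever $0$, and for $x\geqslant0$,

$$N_x=\sum_{i=1}^M1_{\{X_i>x\}},\qquad N_{x,k}=\sum_{i=1}^M1_{\{X_{i,k}>x\}},\qquad U_x=\bigcap_{i=1}^M\{X_i\neq x\}. \tag{3.1}$$

Both $X_{i,k}$ and $N_{x,k}$ are random variables, since they are functions of the finitely many indicators $1_{\{y(s)>0\}}$, $s\in G_k$.

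All the geometry is contained in the following deterministic lemma.

**Lemma 3.1.** *Fix $\omega\in\Omega$.*

*(1) For all sufficiently large $k$, the grid clusters are exactly the sets $C\cap G_k$, where $C$ runs over the clusters of $A$, and $C\cap G_k$ has the same label as $C$.*

*(2) If $\lambda(\partial A)=0$, then $X_{i,k}\to X_i$ as $k\to\infty$ for $i=1,\dots,M$.*

*Proof.* See Appendix A. □

Part (1) contains Theorem 3.1 of CW. The next theorem contains their Lemma 3.1 and Theorem 3.3.

**Theorem 3.1.** *Assume (2.1) and let $x\geqslant0$. Then $N_x$ and $N_{x,k}$ are random variables bounded by $M$, and $U_x\in\mathscr F$. For each $\omega\in U_x$, we have $N_{x,k}=N_x$ for all large $k$, and $N_z=N_x$ for all $z\geqslant0$ close enough to $x$. Moreover, the set*

$$V=\{x\geqslant0:P(U_x)=1\}$$

*contains $0$ and omits at most countably many points of $[0,\infty)$.*

*Proof.* By Lemma 3.1, each $X_i$ is a pointwise limit of random variables, so it is a random variable. The first assertion now follows from (3.1).

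On $U_x$ no $X_i$ equals $x$. Thus $1_{\{X_i>x\}}$ is unchanged by small changes in $X_i$ or in $x$, which gives the second assertion.

Finally, (3.1) shows that

$$V=\{x\geqslant0:P(X_i=x)=0\text{ for }i=1,\dots,M\}. \tag{3.2}$$

Each $X_i$ has at most countably many atoms, and $0$ is not among them. □

### 3.2. The distribution function and its estimator

Assume (2.1). The corner $(1,1)$ lies in every grid and belongs to $A$ with positive probability. Hence $E(N_0)>0$ and $E(N_{0,k})>0$. For $x\geqslant0$, CW define

$$F(x)=\inf_{z\in V,\ z\geqslant x}\left(1-\frac{E(N_z)}{E(N_0)}\right),\qquad F_k(x)=1-\frac{E(N_{x,k})}{E(N_{0,k})}. \tag{3.3}$$

Both functions are $0$ for $x<0$. Write $\mathscr C(F)$ for the set of continuity points of $F$. We can now prove the main theorem, which comprises Theorems 3.4 and 3.5 of CW.

**Theorem 3.2.** *Assume (2.1). Then $F$ is a distribution function,*

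$$F(x)=1-\frac{E(N_x)}{E(N_0)}\quad\text{for every }x\geqslant0, \tag{3.4}$$

*and $V=\mathscr C(F)\cap[0,\infty)$. Furthermore, $F_k(x)\to F(x)$ as $k\to\infty$ for every $x\in\mathscr C(F)$.*

*Proof.* For Borel sets $T\subset\mathbb R$, put

$$\mu(T)=\frac1{E(N_0)}\sum_{i=1}^MP(X_i\in T,\ X_i>0).$$

By (3.1), $\mu$ is a probability measure. Its distribution function $H$ equals $1-E(N_x)/E(N_0)$ for $x\geqslant0$ and vanishes for $x<0$. Since $H$ is nondecreasing and right continuous and $V$ is dense in $[0,\infty)$, the infimum in (3.3) is $H(x)$. Thus $F=H$.

The jump of $F$ at $x\geqslant0$ is $\mu(\{x\})=\sum_iP(X_i=x)/E(N_0)$. By (3.2), it vanishes exactly when $x\in V$.

For $x\in V$, and in particular for $x=0$, Theorem 3.1 and bounded convergence give $E(N_{x,k})\to E(N_x)$. Hence $F_k(x)\to F(x)$ on $V$. For $x<0$ both functions vanish. □

**Remark 1.** Theorems 3.1 and 3.2 together also give Corollary 3.1 of CW. The proof shows that $F$ is the conditional distribution function of $X_J$ given $X_J>0$, where $J$ is uniform on $\{1,\dots,M\}$ and independent of $y$. By (3.4), this law does not depend on the cover.

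For completeness we include the consistency of the empirical distribution function, which is Theorem 3.6 of CW. The argument is theirs. Let $y_1,y_2,\dots$ be independent copies of $y$, and let $N_{x,k,l}$ be the count $N_{x,k}$ for $y_l$. Put

$$\hat F_{k,n}(x)=1-\frac{\sum_{l=1}^nN_{x,k,l}}{\sum_{l=1}^nN_{0,k,l}},\qquad x\geqslant0,$$

with $\hat F_{k,n}(x)=0$ if $x<0$ or the denominator is zero.

**Theorem 3.3.** *For each fixed $k$, $\sup_{x\in\mathbb R}|\hat F_{k,n}(x)-F_k(x)|\to0$ almost surely as $n\to\infty$.*

*Proof.* Grid cluster sizes are multiples of $4^{-k}$ in $(0,1]$. The supremum is therefore a maximum over the points $j4^{-k}$, $0\leqslant j\leqslant4^k$. At each of these points, divide the numerator and denominator by $n$ and apply the strong law of large numbers, using $E(N_{0,k})>0$. □

### 3.3. Application to Gaussian fields

Theorem 3.7 of CW verifies the boundary condition for centered Gaussian fields with $C^2$ paths. It assumes that $(y,\nabla y,\nabla^2y)$ is nondegenerate and that certain covariances have a logarithmic modulus of continuity. Its proof uses results on critical points of random fields and the implicit function theorem. The Fubini argument familiar from the zero set of Brownian motion is shorter and assumes less.

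**Theorem 3.4.** *Suppose that $y$ has continuous paths and $P(y(s)=0)=0$ for almost every $s\in D$. Then $\lambda(\partial A)=0$ on an event of probability one. In particular, this holds for every continuous Gaussian field with $\operatorname{Var}y(s)>0$ for all $s\in D$.*

*Proof.* A field with continuous paths is jointly measurable in $(s,\omega)$. By Fubini's theorem,

$$E\,\lambda(\{s\in D:y(s)=0\})=\int_DP(y(s)=0)\,ds=0.$$

By continuity, $\partial A\subset\{s\in D:y(s)=0\}$. □

After restricting $\Omega$ to this event, (2.1) holds and Theorems 3.1 and 3.2 apply. Paths that are only almost surely continuous are handled in the same way. A null set must also be discarded in Theorem 3.7 of CW, whose hypotheses are unaffected by changing $y$ on such a set. Their nondegeneracy assumption implies $\operatorname{Var}y(s)>0$, so Theorem 3.4 contains their result.

**Remark 2.** CW observed convergence in simulations for an exponential covariance $e^{-c\|s-t\|}$, $c>0$, which their Theorem 3.7 does not cover. A centered Gaussian field with this covariance satisfies

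$$E|y(s)-y(t)|^6=15\left(2-2e^{-c\|s-t\|}\right)^3\leqslant120c^3\|s-t\|^3.$$

By Kolmogorov's criterion, a field on $\mathbb R^2$ has a continuous version if $E|y(s)-y(t)|^a\leqslant K\|s-t\|^{2+b}$ for some $a,b,K>0$ and all $s,t$ (Kallenberg (2002), Theorem 3.23). Theorems 3.4 and 3.2 apply to this version, so $F_k$ converges weakly to $F$ for every fixed $\delta>0$.

## 4. Concluding remarks

A single finite cover bounds the number of clusters, matches them with the grid clusters and supplies their labels. It exists because $D$ is bounded and $\delta$ is fixed and positive. Like CW, we do not treat $\delta=0$ or growing domains.

Condition (2.1) enters only through the convergence of pixel measures to areas, and it cannot simply be deleted. Let $A$ be open in $D$, contain every grid point and have area less than $1/2$. It is the excursion set of the nonrandom field $y(s)=\operatorname{dist}(s,D\setminus A)$. Every $F_k$ then has unit mass at $1$, whereas $A$ is a single cluster of area less than $1/2$.

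## Appendix A: Proof of Lemma 3.1

Define $\pi_k:D\to G_k$ by rounding each coordinate up to the nearest positive multiple of $2^{-k}$. Then $\pi_k(s)\to s$ for every $s\in D$, and the preimage of each grid point has area $4^{-k}$.

*Proof of (1).* For $S\subset D$, define a graph $\Gamma(S)$ on $\{1,\dots,M\}$ by joining $i$ and $j$ when there are

$$s\in S\cap B_i,\quad t\in S\cap B_j\quad\text{with}\quad\|s-t\|<\delta.$$

Call $(s,t)$ a *witness* of this edge. There is a loop at $i$ exactly when $S$ meets $B_i$. For any $s\in S\cap B_i$ and $t\in S\cap B_j$,

$$s\text{ and }t\text{ lie in the same cluster of }S\iff i\text{ and }j\text{ are connected in }\Gamma(S). \tag{A.1}$$

Indeed, a chain from $s$ to $t$ gives a walk from $i$ to $j$ by choosing a disc for each of its points. Conversely, given a walk from $i$ to $j$, list $s$, then the witnesses of its edges in order, and then $t$. Consecutive points in this list either form a witness or share a disc, so the list is a chain.

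Clearly $\Gamma(A\cap G_k)\subset\Gamma(A)$. If $(s,t)$ witnesses an edge of $\Gamma(A)$, then so does $(\pi_k(s),\pi_k(t))$ for all large $k$, because the sets $A\cap B_i$ are open in $D$ and the inequality is strict. There are only finitely many edges, so for all large $k$,

$$\Gamma(A\cap G_k)=\Gamma(A)\quad\text{and}\quad2^{-k}<\delta.$$

For these $k$, applying (A.1) to $A$ and to $A\cap G_k$ shows that the grid clusters are the nonempty sets $C\cap G_k$. If a cluster $C$ meets $B_i$, the loop at $i$ provides a point of $A\cap G_k\cap B_i$. This point lies in $C$, the only cluster that meets $B_i$. Thus $C\cap G_k$ meets the same discs as $C$, so it is nonempty and has the same label. □

*Proof of (2).* Let $C$ be a cluster of $A$ and let $s\in D\setminus\partial A$. Then $s$ has a neighborhood in $D$ that either lies in one cluster or misses $A$. In both cases $1_C(\pi_k(s))=1_C(s)$ for large $k$. Since $\lambda(\partial A)=0$, bounded convergence gives

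$$\lambda_k(C\cap G_k)=\int_D1_C(\pi_k(s))\,ds\longrightarrow\lambda(C).$$

By (1), this says that $X_{i,k}\to X_i$ whenever $i$ labels a cluster of $A$. For every other $i$, (1) gives $X_{i,k}=-1=X_i$ for large $k$. □
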